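# From No Cuts to Exponentially Many: The Doubly Nonnegative Relaxation of Concave Quadratic Programs over Gaussian Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the doubly nonnegative (DNN) relaxation for maximizing $y^\top Qy+2d^\top y$ over a polytope in $\mathbb R^k$ given by $\lceil\alpha k\rceil$ Gaussian inequalities, where $\alpha>2$, $Q\succeq0$ and $d\sim N(0,I/k)$. Put $\mu=k\min(\|Q\|,1)$. If $\mu$ is below a fixed negative power of $\log k$, then with high probability the relaxation is exact, even without its semidefinite constraint. If $\mu\to\infty$ and the mean eigenvalue of $Q$ is comparable to the largest, then with high probability every cutting plane or branch-and-bound method that discards convex regions by DNN bounds needs $e^{\Omega(\mu)}$ regions to prove optimality. A cover by $e^{O(\mu\log^5k)}$ regions certifies the optimal value within $\|Q\|/k^2$, a tolerance at which the lower bound still holds. For such matrices, this determines the exactness threshold and the logarithm of the smallest cover up to polylogarithmic factors.

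## 1 Introduction

### 1.1 Background

This paper concerns the concave quadratic program (QP)

$$\Phi^*:=\max\{\Phi(y):y\in\mathcal F\},\qquad \Phi(y)=y^\top Qy+2d^\top y,\tag{1}$$

where $Q\succeq0$ and $\mathcal F\subset\mathbb R^k$ is a polytope. Qu, Zeng and Lou [17] solve (1) by cutting planes validated with the DNN relaxation. Their algorithm `QuadProgCD` takes at most three iterations on each of the sixty dense random instances that they solve to optimality. They leave its analysis open.

Two questions follow. When is the DNN relaxation of a random concave QP exact? When it is not, how many cuts are needed? We study both in the Gaussian case of the classical rotation-invariant model of linear programming [2].

**Assumption 1.** Fix $\alpha>2$ and let $n=\lceil\alpha k\rceil$. The feasible region is $\mathcal F=\{y:Gy\le\mathbf 1\}$, where $G\in\mathbb R^{n\times k}$ has independent standard normal entries. The vector $d\sim N(0,I/k)$ is independent of $G$, and $Q\succeq0$ is deterministic.

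In the slack variables, this is a program in standard form with $n-k$ random equations. It is a Gaussian analogue of the test problems of [17], but not the same distribution. For $\alpha<2$ the region is unbounded with high probability [25].

We write

$$\varepsilon:=\|Q\|,\qquad \mu:=k\min(\varepsilon,1).$$

Both $|d|$ and the radius of $\mathcal F$ are of order one, so $\varepsilon$ compares the quadratic term with the linear term. Our lower bound also needs the following condition.

**Assumption 2.** For a fixed $\beta\in(0,1]$, $\operatorname{tr}Q\ge\beta k\varepsilon$.

Multiples of the identity satisfy it, as do typical multiples of a square Wishart matrix.

### 1.2 Related work

Cutting planes for (1) go back to Tuy [22] and Konno [13]. In [17], Konno's bound is shown to be dominated by a linear relaxation, which is dominated in turn by the DNN relaxation. Qu, Sun and Xu [16] extend DNN cuts to indefinite QPs and also report strong results on synthetic data.

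On the simplex, Gökmen and Yıldırım [11] characterize exactness of the DNN relaxation. Chen [5] proves exactness with high probability for several random objectives on the simplex, by reducing to subproblems with at most four variables. Burer and Ye [4] prove exactness of the Shor relaxation for random programs with few quadratic constraints. In our model the number of equations is proportional to the dimension, and every vertex has $n-k$ positive slacks.

Exponential lower bounds for general branch-and-bound trees are known in integer linear programming, with LP bounds at the nodes [6]. Norm maximization over $\mathcal F$ is studied in statistical physics as the negative perceptron [10]. We know of no earlier exactness threshold in this model, and of no earlier average-case lower bound for cutting planes with DNN bounds.

### 1.3 Review on the doubly nonnegative relaxation

Let $Z\subset\mathbb R^k$ be closed and convex. Let $\mathcal L$ be a linear functional on polynomials of degree at most two, with $\mathcal L(1)=1$. We call $\mathcal L$ *linearly feasible* for $Z$ if

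$$\mathcal L(\ell\ell')\ge0\quad\text{for all affine functions }\ell,\ell'\text{ that are nonnegative on }Z.$$

It is *DNN feasible* if, in addition, $\mathcal L(\ell^2)\ge0$ for every affine $\ell$. Let $\bar\Phi^L(Z)$ and $\bar\Phi(Z)$ be the suprema of $\mathcal L(\Phi)$ over these two classes. Then

$$\bar\Phi^L(Z)\ge\bar\Phi(Z)\ge\sup_Z\Phi .$$

For a polytope, Farkas' lemma shows that $\bar\Phi^L$ is the bound of the reformulation-linearization technique [19]. Likewise, $\bar\Phi$ is the DNN bound in the form of [17, Lemma 1].

Define the *cover number* $\mathcal N(\delta)$ as the least number of closed convex sets $Z\subset\mathcal F$ that cover $\mathcal F$ and satisfy

$$\bar\Phi(Z)\le\Phi^*+\delta .$$

The relaxation is exact if and only if $\mathcal N(0)=1$. The regions discarded by a cutting plane or spatial branch-and-bound method with DNN bounds form such a cover, whatever rules select them.

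### 1.4 Approach and contribution

Under Assumption 1 we prove the following.

1. **Exactness (Theorem 1).** There is a constant $C_*$ such that, if $\varepsilon\le 1/(k\log^{C_*}k)$, then $\bar\Phi^L(\mathcal F)=\bar\Phi(\mathcal F)=\Phi^*$ with probability $1-O(1/\log k)$.
2. **Lower bound (Theorem 2).** If Assumption 2 holds and $\mu\ge C$, then $\mathcal N(\varepsilon\min(\varepsilon,1)^2)\ge e^{c\mu}$ with probability $1-O(e^{-c\mu})$.
3. **Upper bound (Theorem 3).** If $\mu\ge1$, then $\mathcal N(\varepsilon/k^2)\le e^{C\mu\log^5k}$ with probability $1-O(1/\log k)$.

Under both assumptions, exactness is therefore lost at $\varepsilon=1/k$, up to a polylogarithmic factor. Beyond that point the number of cuts grows at least exponentially in $\mu$.

The first two proofs replace the optimal vertex of (1), whose law is unknown, by the optimal vertex of a random LP. This multiplies failure probabilities by $e^{O(\mu)}$. The device resembles the transfer from planted models in [1].

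For exactness, we bound each row of the moment matrix by a linear programming estimate, and use the symmetry of that matrix to close the resulting inequalities.

For the lower bound, we find a slice of $\mathcal F$ of dimension of order $\mu$ near the optimum, in which no two constraint normals form a markedly obtuse angle. An entropy argument shows that, in any small convex cover of the slice, some member is wide enough to carry a DNN feasible point whose value exceeds $\Phi^*$.

Section 2 treats the random LP. Sections 3, 4 and 5 prove the three theorems. Section 6 applies them to algorithms, and Section 7 concludes.

### 1.5 Notations

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The positive part of $x$ is $x_+$. The orthogonal projector onto $E$ is $P_E$. A *Gaussian* vector or matrix has independent standard normal entries. A *KKT vertex* is a vertex $y$ that maximizes $\langle\nabla\Phi(y),\cdot\rangle$ over $\mathcal F$.

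Unless stated otherwise, the positive constants $c,C$ depend only on $\alpha,\beta$ and may change from line to line. The dimension $k$ is sufficiently large. We freely use Gaussian concentration, the standard bounds on extreme singular values, and the inequalities of Bernstein, Chevet and Sudakov [23].

## 2 The Optimal Vertex of a Random Linear Program

### 2.1 Gaussian estimates

**Lemma 1.** *Let $Z\in\mathbb R^{m\times r}$, $\gamma\in\mathbb R^m$ and $\gamma'\in\mathbb R^r$ be independent and Gaussian.*

*(a) For every $x$, $\ \mathbb P(\min_{|u|=1}|(Zu)_+|<x)\le2\,\mathbb P(|\gamma_+|-|\gamma'|\le x)$.*

*(b) For $a\in\mathbb R^m$, the system $Zu\le a$, $|u|\le1$ is infeasible with probability at most $2\,\mathbb P(|\gamma'|\le|(\gamma-a)_+|)$.*

*(c) Let $T\in\mathbb R^{r\times p}$ be fixed, and let $1\le j\le p$ satisfy $j\log(ep/j)\le cm$. With probability at least $1-2e^{-cm}$, all $x\in\mathbb R^p$ satisfy*

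$$\big|\,|ZTx|/\sqrt m-|Tx|\,\big|\le\tfrac12|Tx|+3\|T\|\,|x|_1/\sqrt j .$$

*Proof.* Gordon's theorem [12, 21] states that, over compact sets and for continuous $\psi$,

$$\mathbb P\Big(\min_u\max_\lambda\ \lambda^\top Zu+\psi(u,\lambda)<x\Big)\le2\,\mathbb P\Big(\min_u\max_\lambda\ |u|\gamma^\top\lambda+|\lambda|\gamma'^\top u+\psi(u,\lambda)\le x\Big).$$

For (a), take $u$ on the unit sphere and $\lambda\ge0$ in the unit ball. For (b), infeasibility gives a unit vector $\lambda\ge0$ with $\max_{|u|\le1}\lambda^\top(a-Zu)<0$. Apply the theorem to $-Z^\top$.

For (c), a net argument and a union bound over supports give the inequality, without its last term, for all $j$-sparse $x$. Split a general $x$ into blocks of $j$ entries in order of decreasing magnitude. The norms of all blocks but the first sum to at most $|x|_1/\sqrt j$, and the triangle inequality finishes the proof. ∎

### 2.2 Law of the optimal vertex

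Put $f=\sqrt k\,d$, a Gaussian vector, and consider

$$\max\{f^\top y:y\in\mathcal F\}.\tag{2}$$

If (2) has a solution, it is almost surely a unique nondegenerate vertex $y^*$. Write $y^*=\hat y/t$ with $|\hat y|=1$ and $t>0$. Let $A$ be the $k\times k$ matrix of active rows $g_1,\dots,g_k$. Let $s\ge0$ be the vector of multipliers, so that $f=A^\top s$. Denote the ordered multipliers by $s_{(1)}\le\dots\le s_{(k)}$. We list the inactive rows in the order of their slacks $w_1\le\dots\le w_{n-k}$.

**Lemma 2.** *With probability at least $1-Ce^{-ck}$, we have $\mathcal F\subset\{|y|\le C\}$, $|f|\le2\sqrt k$, and*

$$c\le t\le C,\qquad c\sqrt k\le\mathbf 1^\top s\le C\sqrt k,\qquad|s|\le C.\tag{3}$$

*Proof.* Each step fails with probability at most $Ce^{-ck}$. We have $\sqrt k/2\le|f|\le2\sqrt k$. Since $\alpha>2$, Lemma 1(a) gives $|(Gy)_+|\ge c\sqrt k|y|$ for all $y$. On $\mathcal F$ the left side is at most $\sqrt n$, which bounds the radius.

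Let $\hat f=f/|f|$. Apply Lemma 1(b) on $f^\perp$ with $a=C\mathbf 1-G\hat f$ and $C$ large. This gives $u\perp f$ with $(\hat f+u)/C\in\mathcal F$. Hence $\mathbf 1^\top s=f^\top y^*\ge|f|/C$, and the first two bounds in (3) follow. Finally, Lemma 1(c) with $Z=G^\top$ and $j=\lfloor ck\rfloor$ gives $|s|\le C(|f|+|s|_1)/\sqrt k\le C$. ∎

From now on we condition on (2) having a solution, which only affects constants. Each active row has the form $t\hat y+h_i$ with $h_i\perp\hat y$. Let $H\in\mathbb R^{k\times(k-1)}$ have rows $h_i$, written in an orthonormal basis of $\hat y^\perp$.

**Lemma 3.** *Given $(\hat y,t,s)$, the density of $H$ is proportional to*

$$\det[\mathbf 1,H]^2\exp\big(-\tfrac12\|H\|_F^2-\tfrac12|H^\top s|^2\big).\tag{4}$$

*Given $(\hat y,t)$, the density of $s$ on $\mathbb R^k_+$ is proportional to*

$$\pi(s)=\big(k+(\mathbf 1^\top s)^2\big)(1+|s|^2)^{-(k+1)/2}\exp\big(-\tfrac12t^2(\mathbf 1^\top s)^2\big).$$

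*Given $(\hat y,t,s,H)$, the unordered inactive rows are independent Gaussian vectors conditioned on $g^\top\hat y\le t$.*

*Proof.* The Blaschke–Petkantschin formula [18] gives $dA=\text{const}\cdot|\det[\mathbf 1,H]|\,dH\,dt\,d\hat y$. Moreover,

$$df=t\,|\det[\mathbf 1,H]|\,ds,\qquad |f|^2=t^2(\mathbf 1^\top s)^2+|H^\top s|^2.$$

A given basis is optimal exactly when $s\ge0$ and every other row satisfies $g^\top\hat y\le t$. This proves (4) and the last claim. To obtain $\pi$, integrate out $H$ after substituting $H=T^{-1}\tilde H$ with $T=(I+ss^\top)^{1/2}$, and use $|T\mathbf 1|^2=k+(\mathbf 1^\top s)^2$. ∎

**Lemma 4.** *(a) With probability at least $1-C/\log k$,*

$$ik^{-3/2}\log^{-2}k\le s_{(i)}\le k^{-1/2}\log^2k\quad\text{for all }i.$$

*(b) For $1\le K\le ck$, with probability at least $1-Ce^{-cK}$,*

$$s_{(2K)}\le CKk^{-3/2},\qquad w_{4K}\le CK/k,\qquad w_j\ge cj/k\quad\text{for all }j>K/4.$$

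*Proof.* Fix $t$ as in (3). We have

$$\partial_i\log\pi=\frac{2\,\mathbf 1^\top s}{k+(\mathbf 1^\top s)^2}-\frac{(k+1)s_i}{1+|s|^2}-t^2\mathbf 1^\top s.$$

This is at least $-C\sqrt k$ when $\mathbf 1^\top s\le C\sqrt k$ and $s_i\le k^{-1/2}$. So, given the other multipliers with sum at most $C\sqrt k$, the density of $s_i$ is at most $C\sqrt k$ on $[0,k^{-1/2}/2]$. By Markov's inequality, the event that (3) holds and $s_{(i)}<2ik^{-3/2}\log^{-2}k$ has probability at most $C\log^{-2}k$. A union bound over powers of two gives the lower bound in (a).

When $\mathbf 1^\top s\ge c\sqrt k$, the derivative is at most $-c'\sqrt k$. Condition on a fixed group of multipliers whose sum is at least $c\sqrt k$. The density of the others is a product of exponential densities of rate $c'\sqrt k$ times a coordinatewise decreasing function. By Harris' inequality, they are stochastically dominated by independent exponential variables of that rate.

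Under (3), the complement of any single index is such a group. This gives the upper bound in (a). One of two fixed halves of the indices is also such a group, and Chernoff's bound gives the estimate of $s_{(2K)}$.

The unordered slacks are independent. Their density is at most $C$ everywhere and at least $c$ on $[0,1]$. The remaining claims are binomial tail bounds. ∎

### 2.3 From linear to quadratic objectives

If $y$ is a KKT vertex of (1), it solves (2) with $f$ replaced by $f_y:=f+\sqrt k\,Qy$. Furthermore,

$$\Phi(y+u)=\Phi(y)+2k^{-1/2}f_y^\top u+u^\top Qu.\tag{5}$$

**Lemma 5.** *Let $\varepsilon\le1$, and suppose that a property of the pair $(G,f)$ fails with probability $p$. With probability at least $1-pe^{C\mu}-Ce^{-ck}$, it holds for $(G,f_y)$ at every KKT vertex $y$.*

*Proof.* By Lemma 2 we may fix $G$ with $\mathcal F\subset\{|y|\le C\}$ and restrict to $|f|\le2\sqrt k$. For every vertex $y$, the Gaussian density $\varphi$ then satisfies

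$$\varphi(f)/\varphi(f_y)=\exp\big(\sqrt k f^\top Qy+\tfrac k2|Qy|^2\big)\le e^{C\mu}.$$

The vertex $y$ is KKT exactly when $f_y$ lies in its normal cone. Change variables from $f$ to $f_y$ and sum over the vertices. The normal cones partition $\mathbb R^k$ up to a null set, so the sum is at most $e^{C\mu}$ times the failure probability given $G$. Average over $G$. ∎

## 3 Exactness of the Relaxation

In this section, $a\lesssim b$ means $a\le(\log k)^Cb$, and $a\approx b$ means $a\lesssim b\lesssim a$.

### 3.1 A quadratic form adapted to the vertex

**Lemma 6.** *With probability at least $1-C/\log k$, the set $\mathcal F$ is bounded and there is $D\succeq0$ such that:*

*(i) $\|A\|\lesssim\sqrt k$, and every column of $A^{-1}$ has norm $\lesssim1$;*

*(ii) $|Au|^2\lesssim u^\top Du\lesssim|u|\,|Au|_1$ for all $u$;*

*(iii) $|u|\lesssim J/k+(u^\top Du/J)^{1/2}$ for all $u\in\mathcal F-y^*$ and all $J\ge1$.*

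*Proof.* Condition on $(\hat y,t,s)$ satisfying (3) and Lemma 4(a). Put $T=(I+ss^\top)^{1/2}$ and $a=tT\mathbf 1$. Then $I\preceq T\preceq CI$, and $|a|$ is of order $\sqrt k$.

Decompose $TH=ah^\top/|a|+H'$, where the columns of $H'$ lie in $a^\perp$. By (4), $h$ is Gaussian and independent of $H'$. As a square matrix, $H'$ has the Gaussian density weighted by its squared determinant. Hence

$$H'=\sum_{l<k}\sigma_l\psi_lv_l^\top,\qquad\sigma_1\le\dots\le\sigma_{k-1},$$

where $(\psi_l)$ is a uniformly random orthonormal basis of $a^\perp$, and $(\sigma_l)$ has the law of the singular values of a Gaussian $(k+1)\times(k-1)$ matrix.

The $l$-th smallest singular value of a Gaussian $m\times m$ matrix is below $xl/\sqrt m$ with probability at most $(Cx)^{l^2}$ [20]. For $x>1$, it exceeds $Cxl/\sqrt m$ with probability at most $e^{-cxl}$ [24]. By interlacing, with probability at least $1-C/\log k$ we have $\sigma_l\approx l/\sqrt k$ for all $l$. All further exceptional events in this proof have total probability $O(1/k)$.

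For $u=u_0\hat y+u'$ with $u'\perp\hat y$, define coordinates

$$\phi_l=v_l^\top u'\quad(l<k),\qquad\phi_k=u_0+h^\top u'/|a|.$$

Since $|h|\le2\sqrt k$, we have $|\phi|\approx|u|$. Also $TAu=\phi_ka+\sum_{l<k}\sigma_l\phi_l\psi_l$. Define $D$ by

$$u^\top Du=\sum_{l=1}^k l\phi_l^2 .$$

The bound on $\|A\|$ and the first inequality in (ii) follow from $|Au|^2\approx\sum_ll^2\phi_l^2/k$.

*Random projections.* For $x\in\mathbb R^k$ put $x'=P_{a^\perp}Tx$. Let $\Pi_b$ project onto the span of $\psi_1,\dots,\psi_b$. We claim that, for all $x$ and all $1\le b<k$,

$$\sqrt{k/b}\,|\Pi_bx'|\lesssim|x'|+\frac{|x|_1}{\sqrt b},\qquad|x'|\lesssim\sqrt{k/b}\,|\Pi_bx'|+\frac{|x|_1}{\sqrt b}.\tag{6}$$

For $\log^2k\le b\le k/4$, realize the range of $\Pi_b$ as the row space of a Gaussian matrix, whose singular values are of order $\sqrt k$. Then apply Lemma 1(c) with $j=\lfloor cb/\log k\rfloor$. The other values of $b$ follow from monotonicity in $b$ and from $|\Pi_bx'|\le|x'|\le C|x|_1$.

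For $x=Au$, the upper bound in Lemma 4(a) also gives

$$|\phi_k|=t\,\big|(\mathbf 1+(\mathbf 1^\top s)s)^\top x\big|/|a|^2\lesssim|x|_1/k.\tag{7}$$

*Proof of (i).* If $Au$ is a coordinate vector, (6) gives $\sum_{b/2<l\le b}\phi_l^2\lesssim1/b$. Sum over dyadic blocks and use (7).

*Proof of (ii).* Let $u\ne0$ and $x=Au$. By (i), $1\lesssim|x|_1/|u|\lesssim k$. Choose an integer $1\le b_0<k$ with $b_0\approx|x|_1/|u|$. Since $|\Pi_{b_0}x'|\lesssim b_0|u|/\sqrt k$, the second inequality in (6) gives $|x'|^2\lesssim|u||x|_1$. For $b\ge b_0$, the first inequality gives

$$\sum_{b/2<l\le b}l\phi_l^2\lesssim\frac kb|\Pi_bx'|^2\lesssim|u||x|_1 .$$

The indices $l\le b_0$ contribute $\lesssim b_0|u|^2\lesssim|u||x|_1$. By (7), so does the index $k$. Summing over dyadic blocks proves (ii).

*Proof of (iii).* For $J>ck$ the claim follows from Lemma 2. Up to logarithmic factors, it remains to treat integers $\log^2k\le J\le ck$, with $c$ small.

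Split $u=u^-+u^+$, where $u^-$ carries the coordinates $\phi_1,\dots,\phi_J$. Then $|u^+|^2\lesssim u^\top Du/J$. Let $\Gamma$ consist of the first $4J$ inactive rows. By Lemma 4(b), their slacks are at most $CJ/k$, so their components along $\hat y$ are bounded. Their components in $\hat y^\perp$ are Gaussian and independent of $H$.

The projection of $h$ onto the span of $v_1,\dots,v_J$ has norm at most $2\sqrt J$. Thus $|\hat y^\top u^-|\le C\sqrt{J/k}\,|u^-|$. For small $J/k$, Lemma 1(a) therefore gives

$$|(\Gamma u^-)_+|\ge c\sqrt J\,|u^-|.$$

For $b=J,2J,4J,\dots$, the restriction of $\Gamma$ to the span of $\{v_l:b<l\le2b\}$ has norm at most $C\sqrt b$. The component of $u^+$ along $\hat y$ contributes at most $C\sqrt J|u^+|$ to $|\Gamma u^+|$. Hence $|\Gamma u^+|^2\lesssim u^\top Du$.

Feasibility gives $|(\Gamma u)_+|\le CJ^{3/2}/k$. Now (iii) follows from $|(\Gamma u^-)_+|\le|(\Gamma u)_+|+|\Gamma u^+|$. ∎

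### 3.2 Bound on the second moments

**Proposition 1.** *On the event of Lemma 6, put $u=y-y^*$. Every $\mathcal L$ that is linearly feasible for $\mathcal F$ satisfies*

$$\|\mathcal L(uu^\top)\|_*\lesssim\sqrt k\,\mathcal L(-f^\top u).$$

*Proof.* Put $Y=\mathcal L(uu^\top)$. For each active row, put $\xi_i=\mathcal L(-g_i^\top u)\ge0$ and $p_i=-Yg_i$. Multiplying the slack $-g_i^\top u$ by every constraint gives $Gp_i\le\xi_i(\mathbf 1-Gy^*)$. Since $\mathcal F$ is bounded,

$$p_i\in\xi_i(\mathcal F-y^*).\tag{8}$$

Lemma 6 does not depend on the order of the active rows, so assume $\xi_1\ge\dots\ge\xi_k$. Define

$$B=\sum_i i\,g_ig_i^\top,\qquad\Theta^2=\operatorname{tr}(YBY)=\sum_i i|p_i|^2 .$$

By Cauchy–Schwarz, $|Av|_1\lesssim|B^{1/2}v|$ for every $v$. So (ii) gives $v^\top Dv\lesssim|v||B^{1/2}v|$. On a spectral subspace of $B$ whose eigenvalues differ by a factor of at most four, the right side is at most $2v^\top B^{1/2}v$. By (i), $\mathbb R^k$ is the orthogonal sum of $O(\log k)$ such subspaces. Therefore $v^\top Dv\lesssim v^\top B^{1/2}v$ for all $v$.

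Using (ii) again,

$$\sum_ip_i^\top Dp_i=\operatorname{tr}(DYA^\top AY)\lesssim\operatorname{tr}(B^{1/2}YB^{1/2}Y)\le\Theta^2.\tag{9}$$

The last step uses the symmetry of $Y$. In an eigenbasis of $B$, it reads $\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,Y_{ij}^2\le\sum_{i,j}\lambda_iY_{ij}^2$.

Apply (iii) to (8) with $J=Ri$, where $R\ge1$. Multiply by $\sqrt i$ and take Euclidean norms over $i$. By (9),

$$\Theta\lesssim\frac Rk\Big(\sum_ii^3\xi_i^2\Big)^{1/2}+R^{-1/2}\Theta .$$

If $R$ is a sufficiently large power of $\log k$, the last term is absorbed by the left side. Monotonicity gives $i^2\xi_i\le2\sum_jj\xi_j$, and so $\Theta\lesssim k^{-1}\sum_ii\xi_i$. The rearrangement inequality and Lemma 4(a) yield

$$\Theta\lesssim\sqrt k\,s^\top\xi=\sqrt k\,\mathcal L(-f^\top u).$$

Finally, $Y=-\sum_ip_ir_i^\top$, where the $r_i$ are the columns of $A^{-1}$. By (i), $\|Y\|_*\lesssim\sum_i|p_i|\lesssim\Theta$. ∎

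**Theorem 1.** *Under Assumption 1, there is a constant $C_*$ with the following property. If $\varepsilon\le1/(k\log^{C_*}k)$, then with probability at least $1-C/\log k$ the set $\mathcal F$ is bounded and every KKT vertex $y$ satisfies*

$$\Phi(y)=\Phi^*=\bar\Phi(\mathcal F)=\bar\Phi^L(\mathcal F).$$

*Proof.* Let $C_*$ be the exponent hidden in Proposition 1. Since $\mu\le1$, Lemma 5 transfers that proposition to every KKT vertex $y$. For linearly feasible $\mathcal L$, identity (5) gives

$$\mathcal L(\Phi)\le\Phi(y)-\big(2k^{-1/2}-\varepsilon\sqrt k\log^{C_*}k\big)\mathcal L(-f_y^\top u)\le\Phi(y).\qquad∎$$

## 4 Lower Bound on the Cover Number

### 4.1 Covers of polyhedra with almost non-obtuse normals

This subsection is deterministic, and $c,C$ are absolute constants in it. Let $\mathcal P=\{v\in\mathbb R^K:b_i^\top v\le1\ \forall i\}$ be a polyhedron. For $C_0\ge1$ and $\eta>0$, consider the conditions

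$$\sum_ib_ib_i^\top\preceq C_0I,\tag{10}$$

$$b_i^\top b_j\ge-\eta\quad\text{for all }i,j.\tag{11}$$

For a large parameter $q$, put

$$U(x)=e^{qx}-1-qx,\qquad W(v)=50C_0|v|^2+\sum_iU(b_i^\top v).$$

We first construct a smooth measure that gives substantial mass to $\mathcal P$. Recentering by a linear tilt is also used in the correlation inequality of [15].

**Lemma 7.** *Assume (10) and $q\ge C$. There is a vector $h$ such that the probability measure $\nu\propto e^{-W(v)+h^\top v}dv$ satisfies*

$$\nu(\mathcal P\cap\{W\le CK\})\ge\exp\big(-C-CKe^{-e^q/2}\big).$$

*Proof.* For a closed convex set $Z$ with $0$ in its interior, let

$$S(Z)=\min_h\log\int_Ze^{-W(v)+h^\top v}dv.$$

The minimum is attained, and the corresponding probability measure $\nu_Z$ is log-concave with mean zero. We claim that there is $p_0>0$ such that, for any two such sets,

$$p:=1-\nu_Z(Z')\le p_0\quad\Longrightarrow\quad S(Z\cap Z')\ge S(Z)-Cp.\tag{12}$$

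Indeed, let $x$ be a nonzero linear function, with standard deviation $\sigma$ under $\nu_Z$. Its density is at most $1/\sigma$ [14], so $|x|\ge\sigma/4$ with probability at least $1/2$. From $e^x\ge1+x+c\min(x^2,|x|)$ we obtain, for small $p_0$,

$$\mathbb E[e^x\mathbf 1_{Z'}]\ge1-p-\sigma\sqrt p+c\min(\sigma^2,\sigma)\ge1-Cp.$$

This proves (12).

Next let $\rho_i$ be the density of $b_i^\top v$ under any $\nu_Z$, where $b_i\ne0$. By the Prékopa and Brascamp–Lieb inequalities [3], $\log\rho_i+U$ is concave and the variance is at most $|b_i|^2/(100C_0)\le1/100$. The interval $[-1/5,1/5]$ thus has mass at least $3/4$. If $\rho_i$ were nondecreasing up to $2/5$, then $[1/5,2/5]$ would have mass at least $3/8$, which is impossible. So $\rho_i$ is nonincreasing beyond $2/5$, and there

$$(\log\rho_i)'(x)\le U'(2/5)-U'(x).$$

Integrating gives $\rho_i(x)\le e^{-e^q/2}\rho_i(x-1/2)$ for $x\ge1$. By Chebyshev's inequality,

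$$\nu_Z(b_i^\top v>1)\le e^{-e^q/2}|b_i|^2/C_0.$$

Add the constraints one at a time. By (10) and (12), $S(\mathcal P)\ge S(\mathbb R^K)-CKe^{-e^q/2}$.

For the last step we use a standard estimate (compare [9]). Write $\nu_{\mathcal P}\propto e^{-\Psi}$ with $\Psi$ convex and $\Psi(0)=0$. For $0<\lambda<1$, the inequality $\Psi(\lambda v)\le\lambda\Psi(v)$ gives $\mathbb Ee^{(1-\lambda)\Psi}\le\lambda^{-K}$. Jensen's inequality and $\lambda\to1$ give $\mathbb EW=\mathbb E\Psi\le K$.

We may therefore apply (12) once more, with $Z'=\{W\le K/p_0\}$. Take $\nu=\nu_{\mathbb R^K}$, and note that $\log\nu(Z)\ge S(Z)-S(\mathbb R^K)$ for every $Z$ as above. ∎

Put $\mathcal D_R=\{v:|v|\le R,\ b_i^\top v\le1/4\ \forall i\}$. The next lemma is the central step.

**Lemma 8.** *For all $C_0,R\ge1$ and $\zeta\in(0,1)$ there are $\rho,K_0>0$ with the following property. Assume (10) and $K\ge K_0$. In every cover of $\mathcal P$ by at most $e^{\rho K}$ closed convex sets, some member contains $\bar v+(\mathcal D_R\cap E)$, where $|\bar v|\le C\sqrt K$ and $E$ is a subspace of codimension at most $\zeta K$.*

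*Proof.* Take $q$ large in terms of $C_0,R,\zeta$, and put $\rho=\exp(-e^{3q/4})$. By Lemma 7, for large $K$ some member meets $\mathcal P\cap\{W\le CK\}$ in a set $Z$ with

$$\log(1/\nu(Z))\le2\rho K.\tag{13}$$

Let $X$ have the law $\nu$ conditioned on $Z$, and let $\bar v=\mathbb EX$. The bound on $W$ gives $|\bar v|\le C\sqrt K$.

Suppose that no subspace $E$ works, and put $r=\lceil\zeta K/2\rceil$. By separation, we can successively choose $v_1,\dots,v_r\in2\mathcal D_R$ and affine functions $\ell_1,\dots,\ell_r$, nonnegative on $Z$, such that

$$\ell_l(\bar v+v_l/2)<0,\qquad v_l\perp v_j\ \text{ and }\ v_l\perp\nabla\ell_j\quad(j<l).$$

Let $\chi_1,\dots,\chi_r$ be independent Bernoulli variables of mean $\rho$, independent of $X$. Put

$$V=\sum_l(\chi_l-\rho)v_l,\qquad X'=X+V.$$

We compare the entropy gained by this perturbation with the increase of $W$.

*Entropy.* Since later shifts are orthogonal to $\nabla\ell_l$, the variables $X',\chi_1,\dots,\chi_{l-1}$ determine whether $\ell_l(X+\chi_lv_l)<0$. This event is impossible if $\chi_l=0$. If $\chi_l=1$, it has probability at least $1/2$, by Markov's inequality for $\ell_l(X)$. Its mutual information with $\chi_l$ is therefore at least $\frac\rho2\log(1/\rho)-\rho$.

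Write $\operatorname{Ent}$ for differential entropy. The chain rule for mutual information gives

$$\operatorname{Ent}(X')-\operatorname{Ent}(X)=I(\chi;X')\ge r\rho\big(\tfrac12e^{3q/4}-1\big).\tag{14}$$

*Increase of $W$.* The $v_l$ are orthogonal, $|v_l|\le2R$, and $b_i^\top v_l\le1/2$. Hence $\mathbb E|V|^2\le4\rho rR^2$ and

$$\log\mathbb Ee^{qb_i^\top V}\le\rho\sum_lU(b_i^\top v_l)\le2\rho q^2e^{q/2}R^2|b_i|^2\le1.$$

Since $e^{qx}\le2U(x)+3$, we have $\sum_i|b_i|^2e^{qb_i^\top X}\le CC_0K$. Using $\mathbb EV=0$, we conclude that

$$\mathbb EW(X')-\mathbb EW(X)\le CC_0R^2q^2e^{q/2}\rho K.\tag{15}$$

The relative entropy of $X$ with respect to $\nu$ equals $\log(1/\nu(Z))$. That of $X'$ is nonnegative. As $X$ and $X'$ have the same mean, $\log(1/\nu(Z))$ is at least the right side of (14) minus that of (15). For large $q$ this exceeds $2\rho K$, contradicting (13). ∎

Projection onto $E$ can destroy (11). The following lemma repairs this.

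**Lemma 9.** *For all $C_0,\eta$ there is $\zeta>0$ such that the following holds for large $K$. Assume (10) and (11), and let $E$ have codimension at most $\zeta K$. Then there is $Y_0$ with*

$$0\preceq Y_0\preceq P_E,\qquad\operatorname{tr}Y_0\ge K/2,\qquad b_i^\top Y_0b_j\ge-2\eta\quad\text{for all }i,j.$$

*Proof.* By Lagrange duality, it suffices to find, for each symmetric $\Lambda\ge0$, a matrix $0\preceq Y_0\preceq P_E$ with

$$\operatorname{tr}Y_0+\sum_{i,j}\Lambda_{ij}(b_i^\top Y_0b_j+2\eta)\ge K/2.\tag{16}$$

Order the indices so that the row sums of $\Lambda$ satisfy $\lambda_1\ge\lambda_2\ge\cdots$, padding with zeros if necessary. Let $m=\sum_i\lambda_i$. Choose $\zeta$ so that $\sum_{\zeta K\le j\le K/4}1/j>2C_0/\eta$. Then some $j$ in this range satisfies $2C_0j\lambda_{j+1}\le\eta m$.

Let $Y_0$ project onto $E\cap\{b_1,\dots,b_j\}^\perp$, and put $\Pi=I-Y_0$. The rank of $\Pi$ is at most $2j\le K/2$. By (11) and (10), the sum in (16) is at least

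$$\eta m-\sum_{i>j}\lambda_i|\Pi b_i|^2\ge\eta m-2C_0j\lambda_{j+1}\ge0.\qquad∎$$

**Proposition 2.** *For all $C_0,M\ge1$ there are $\eta,\rho,K_0>0$ with the following property. Assume (10), (11) and $K\ge K_0$. In every cover of $\mathcal P$ by at most $e^{\rho K}$ closed convex sets, some member has a DNN feasible functional whose mean $\bar v$ and covariance $Y$ satisfy*

$$|\bar v|\le C\sqrt K,\qquad\operatorname{tr}Y\ge MK.$$

*The constant $C$ does not depend on $M$.*

*Proof.* Put $\eta=1/(128M)$ and $R=36M\sqrt{C_0}$. Take $\zeta$ from Lemma 9. Take a member $Z$, with $\bar v$ and $E$, from Lemma 8, and then $Y_0$ from Lemma 9.

Let $\ell\ge0$ on $Z$ be affine. It is nonnegative on $\bar v+(\mathcal D_R\cap E)$, so convex duality gives

$$-P_E\nabla\ell=P_E\sum_i\lambda_ib_i+a,\qquad\lambda\ge0,\quad\sum_i\lambda_i\le4\ell(\bar v),\quad|a|\le\ell(\bar v)/R.$$

For two such functions it follows that

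$$\nabla\ell^\top Y_0\nabla\ell'\ge-\Big(32\eta+\frac{8\sqrt{C_0}}R+\frac1{R^2}\Big)\ell(\bar v)\ell'(\bar v)\ge-\frac{\ell(\bar v)\ell'(\bar v)}{2M}.$$

Thus the functional with mean $\bar v$ and covariance $Y=2MY_0\succeq0$ is DNN feasible for $Z$. ∎

### 4.2 A slice near the optimal vertex

To use Lemma 5, we need failure probabilities whose exponent does not depend on $\eta$. We obtain them by discarding a few dimensions.

**Lemma 10.** *Let $\gamma_i\in\mathbb R^K$ be independent Gaussian vectors, and let $z_i\ge1$ satisfy $\sum_iz_i^{-2}\le C_1K$. There is $C_0=C_0(C_1)$ such that the following holds for every $\eta\in(0,1)$ and $K\ge K_0(\eta,C_1)$. With probability at least $1-2e^{-K}$, there is a subspace $V$ of dimension at least $K/2$ in which the vectors $b_i=P_V\gamma_i/(z_i\sqrt K)$ satisfy (10) and (11).*

*Proof.* Chevet's inequality and concentration give (10) for $V=\mathbb R^K$, and hence for every $V$, with probability at least $1-e^{-K}$.

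Start from $V=\mathbb R^K$. As long as a pair $i,j$ violates (11), replace $V$ by $V\cap\{\gamma_i,\gamma_j\}^\perp$. A violating pair always consists of two distinct unused indices. Fix a sequence of pairs. Given the vectors of the earlier pairs, Bernstein's inequality bounds the probability that the next pair violates (11) by $e^{-c\eta^2Kz_iz_j}$.

For large $K$, the sum of these bounds over all pairs is at most $e^{-c'\eta^2K}$. A union bound over sequences shows that the process makes $\lceil1/(c'\eta^2)\rceil$ steps with probability at most $e^{-K}$. ∎

**Lemma 11.** *Under Assumptions 1 and 2, for every $M\ge1$ there are $\rho,K_0>0$ with the following property. Let $K_0\le K\le ck$. With probability at least $1-Ce^{-cK}$, in every cover of $\mathcal F$ by at most $e^{\rho K}$ closed convex sets, some member has a DNN feasible $\mathcal L$ with*

$$k^{-1/2}\mathcal L(f^\top u)\ge-C(K/k)^3,\qquad\mathcal L(u^\top Qu)\ge cM\varepsilon(K/k)^2,$$

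*where $u=y-y^*$. The constants $c,C$ do not depend on $M$.*

*Proof.* We work on the events of Lemmas 2 and 4(b). Let $S$ index the $K+1$ smallest multipliers, so that $|s_S|^2\le C(K/k)^3$. Let $V_0$ be the $K$-dimensional subspace orthogonal to $\hat y$ and to the active rows outside $S$.

By Assumption 2, at least $\beta k/2$ eigenvalues of $Q$ are at least $\beta\varepsilon/2$. By rotation invariance, $V_0$ is uniformly distributed. As $K\le ck$, outside an event of probability $Ce^{-ck}$ we have

$$v^\top Qv\ge c\varepsilon|v|^2\quad\text{for all }v\in V_0.\tag{17}$$

*Reduction to Gaussian rows.* The inactive rows restricted to $V_0$ are independent Gaussian vectors. Let $X$ be the matrix of the rows in $S$ restricted to $V_0$. Condition on $(\hat y,t,s)$ and on the remaining components of $H$. By (4), the density of $X$ is proportional to

$$\det[a,X]^2\exp\big(-\tfrac12\|X\|_F^2-\tfrac12|X^\top s_S|^2\big)$$

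for a fixed vector $a\neq0$.

Without the determinant, this law has density at most $(1+|s_S|^2)^{K/2}$ relative to the Gaussian law. Under it, $\det[a,X]$ is distributed as a multiple of a Gaussian $K\times K$ determinant, for which

$$\mathbb E\det{}^4/(\mathbb E\det{}^2)^2=(K+1)(K+2)/2.$$

By Cauchy–Schwarz, an event of probability $p$ for Gaussian $X$ has true probability at most $2Ke^{CK^4/k^3}\sqrt p$. Since $K\le ck$, we may treat $X$ as Gaussian for events of probability $Ce^{-cK}$. In particular, $\|X\|\le C\sqrt K$.

*A center.* Call a row *near* if it lies in $S$ or is the $j$-th inactive row with $j\le K/4$. Call the other inactive rows *far*. Apply Lemma 1(b) on $V_0$, with right side $-\kappa$ for near rows and $j/(\kappa K)$ for the far row of index $j$. For a small absolute constant $\kappa$ and large $K$, the expected squared norm of the positive part in that lemma is at most

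$$\big(\tfrac54K+1\big)\mathbb E(\gamma_1+\kappa)_+^2+\kappa K\le0.7K.$$

So this system has a solution $\bar u\in V_0$ with $|\bar u|\le1$, outside an event of probability $Ce^{-cK}$.

*The slice.* Apply Lemma 10 to the near and far rows, with weights $z=1$ and $z_j=\max(1,j/K)$ respectively. Here $C_1=4$, and $\eta$ is taken from Proposition 2. We obtain $V\subset V_0$ and a polyhedron $\mathcal P\subset V$. Define

$$y(v)=y^*+\kappa'\frac Kk\Big(\bar u+\frac{\kappa v}{\sqrt K}\Big),\qquad v\in\mathcal P.$$

The quantity $g^\top(y(v)-y^*)$ is zero for active rows outside $S$ and nonpositive for near rows. For the far row of index $j$, it is at most $\kappa'(\kappa^{-1}+4\kappa)j/k$. This is at most $w_j$ if the constant $\kappa'$ is small. Hence $y(\mathcal P)\subset\mathcal F$.

Pull a cover of $\mathcal F$ back to $\mathcal P$ and apply Proposition 2. Some member has a DNN feasible $\mathcal L$ with mean $y(\bar v)$, where $|y(\bar v)-y^*|\le CK/k$. Its covariance is supported on $V_0$ and has trace at least $cM(K/k)^2$. Together with (17), this gives the second inequality. For the first,

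$$|\mathcal L(f^\top u)|\le|s_S|\,\|X\|\,|y(\bar v)-y^*|\le C\sqrt k\,(K/k)^3.\qquad∎$$

**Theorem 2.** *Under Assumptions 1 and 2, if $\mu\ge C$, then with probability at least $1-Ce^{-c\mu}$,*

$$\mathcal N\big(\varepsilon\min(\varepsilon,1)^2\big)\ge e^{c\mu}.$$

*In particular, the DNN relaxation is inexact with high probability whenever $\mu\to\infty$.*

*Proof.* First let $\varepsilon\le\varepsilon_0$, and put $K=\lceil C_2\mu\rceil$. Choose $C_2\ge1$ so large that the failure probability of Lemma 11, multiplied by the factor $e^{C\mu}$ of Lemma 5, is at most $Ce^{-\mu}$. Then choose $\varepsilon_0<1$ so small that $K\le ck$. Neither choice depends on $M$.

Apply Lemma 5 at an optimal vertex of (1). By (5), every cover by at most $e^{\rho K}$ sets has a member $Z$ with

$$\bar\Phi(Z)-\Phi^*\ge(K/k)^2\,(cM\varepsilon-CK/k).$$

Since $\varepsilon\le K/k\le2C_2\varepsilon$, this exceeds $\varepsilon^3$ for a sufficiently large constant $M$. The condition $K\ge K_0$ holds once $\mu$ exceeds a constant.

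Now let $\varepsilon>\varepsilon_0$. Let $V_0$ be spanned by the eigenvectors of $Q$ with eigenvalues at least $\beta\varepsilon/2$, and put $K=\dim V_0\ge\beta k/2$. Apply Lemma 10 to all rows of $G$ restricted to $V_0$, with unit weights. The map $v\mapsto v/\sqrt K$ sends $\mathcal P$ into $\mathcal F$.

By Proposition 2, every cover by at most $e^{\rho K}$ sets has a member with $\bar\Phi(Z)\ge\beta M\varepsilon/4-C$. Lemma 2 gives $\Phi^*\le C(1+\varepsilon)$. For a large constant $M$, the difference exceeds $\varepsilon$. The failure probability in this case is $Ce^{-ck}$. ∎

## 5 Upper Bound on the Cover Number

We now show that the exponent in Theorem 2 is optimal up to logarithmic factors. Only the randomness of $d$ is used.

Call a polytope a *$\lambda$-cell with center $y_1$* if it has at most $8k$ facets and $\mathcal L(|y-y_1|^2)\le\lambda^2$ for each of its DNN feasible functionals. Multiplying opposite constraints shows that a cube of circumradius $\lambda$ is a $\lambda$-cell.

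Let $\omega(Z)=\mathbb E\sup_{y\in Z}\gamma^\top y$ denote the Gaussian width. The next proof enumerates large coordinates, in the spirit of the subexponential certification method of [8].

**Lemma 12.** *A bounded set $Z$ can be covered by at most $\exp\big(C(1+\omega(Z)^2/\lambda^2)\log k\big)$ polytopes that are $\lambda$-cells.*

*Proof.* Put $\tau=c\lambda/\sqrt{\log k}$. By Sudakov's inequality, $e^{C\omega(Z)^2/\tau^2}$ balls of radius $\tau$ cover $Z$. So we may assume that $Z$ lies in one such ball, centered at $0$.

Put $r=1+\lceil C\omega(Z)^2/\lambda^2\rceil\le k$. Chevet's inequality for a Gaussian matrix shows that there is $\Gamma\in\mathbb R^{4k\times k}$ with two properties. Its singular values lie in $[\sqrt k/2,4\sqrt k]$. For every $y\in Z$, any $r$ entries of $\Gamma y$ have Euclidean norm at most

$$C\big(\omega(Z)+\tau\sqrt{r\log k}\big)<\lambda\sqrt r/8.$$

Thus fewer than $r$ entries exceed $\lambda/8$ in absolute value. Round these to multiples of $\lambda/8$, and replace the others by zero. At most $e^{Cr\log k}$ patterns occur.

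Choose one point $y_1$ for each pattern. All points with that pattern lie in $\{y:|\Gamma(y-y_1)|_\infty\le\lambda/4\}$. Multiplying opposite constraints gives $\mathcal L(|\Gamma(y-y_1)|^2)\le k\lambda^2/4$, so this polytope is a $\lambda$-cell. ∎

**Theorem 3.** *Let $\mathcal F$ be any nonempty polytope in $\{|y|\le R\}$. Let $d\sim N(0,I/k)$ and $Q\succeq0$, with $\mu\ge1$. With probability at least $1-C/\log k$,*

$$\mathcal N(\varepsilon/k^2)\le\exp(C\mu\log^5k),$$

*where $C$ depends only on $R$. Each member of the cover is obtained from $\mathcal F$ by adding at most $8k+1$ linear inequalities. By Lemma 2, the conclusion also holds under Assumption 1.*

*Proof.* Put $\delta=\varepsilon/k^2$. Given a $\lambda$-cell with center $y_1$, intersect it with $\mathcal F$ and with the halfspace

$$\Phi(y_1)+\nabla\Phi(y_1)^\top(y-y_1)\le\Phi^*+\delta-\varepsilon\lambda^2.$$

The resulting polytope has DNN bound at most $\Phi^*+\delta$. By convexity, it contains every point of $\mathcal F$ in the cell that satisfies

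$$\varepsilon\lambda^2\le\Phi^*-\Phi(y)+\delta.\tag{18}$$

If $\varepsilon\ge1$, a grid of cubes of circumradius $1/k$ proves the claim. So assume $\varepsilon<1$.

Let $\mathcal F_\Delta=\{y\in\mathcal F:\Phi(y)\ge\Phi^*-\Delta\}$. We bound its width by resampling, as in [7]. For $0<\theta\le1$ and an independent Gaussian $\gamma$, the vector $\sqrt{1-\theta^2}\,d+\theta\gamma/\sqrt k$ has the same law as $d$. With this linear term, the optimal value is at least

$$\Phi^*-\Delta-2\theta^2R|d|+2\theta k^{-1/2}\sup_{y\in\mathcal F_\Delta}\gamma^\top y.$$

Taking expectations, with $\theta=\min(1,\sqrt\Delta)$, gives $\mathbb E\,\omega(\mathcal F_\Delta)\le C\sqrt{k\Delta}$.

Consider the $O(\log k)$ scales $\lambda=2^j/k$, from $j=0$ until a single cube of circumradius $\lambda$ contains $\mathcal F$. By Markov's inequality, with probability at least $1-C/\log k$,

$$\omega(\mathcal F_{4\varepsilon\lambda^2})\le C\lambda\sqrt\mu\,\log^2k$$

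at every scale. Cover each of these sets by Lemma 12, and use the single cube at the last scale.

For $y\in\mathcal F$, take the largest scale satisfying (18); the scale $1/k$ always does. Either this is the last scale, or $y\in\mathcal F_{4\varepsilon\lambda^2}$. In both cases $y$ is covered. ∎

## 6 Consequences for Algorithms

The algorithm `QuadProgCD-R` of [17] decides whether $\Phi^*<\nu_R$ for a reference value $\nu_R$. In each iteration it finds a KKT vertex and computes the DNN bound. It adds a cut if neither decides the question. We assume exact arithmetic and exact DNN bounds.

**Corollary 1.** *(a) Under the hypotheses of Theorem 1, with probability at least $1-C/\log k$, `QuadProgCD-R` stops without a cut for every $\nu_R$.*

*(b) Under the hypotheses of Theorem 2, with probability at least $1-Ce^{-c\mu}$, every terminating run with*

$$\Phi^*<\nu_R\le\Phi^*+\varepsilon\min(\varepsilon,1)^2$$

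*uses at least $(e^{c\mu}-1)/2$ cuts. On the same event and for the same $\nu_R$, every branch-and-bound tree whose closed convex leaves cover $\mathcal F$ and have DNN bounds at most $\nu_R$ has at least $e^{c\mu}$ leaves.*

*Proof.* Part (a) and the claim about trees follow directly from the theorems.

In the local coordinates of [17], put $\Delta(\theta)=\{y\ge0:\theta^\top y\le1\}$. Each cut removes at most two polytopes. The first is validated by Tuy's bound. The second is validated by Konno's bound, an LP bound or the DNN bound. The LP bound is at least the DNN bound, by the proof of [17, Theorem 2].

Konno's condition for a region $Z\subset\Delta(\theta)$ implies that

$$\Psi(y,\tilde y):=y^\top Q\tilde y+d^\top(y+\tilde y)+\Phi(0)\le\nu_R\quad\text{on }\Delta(\theta)\times Z.$$

Evaluating at the vertices and rays of $\Delta(\theta)$ gives affine functions $\ell_i\ge0$ on $Z$ with

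$$\nu_R-\Psi(y,\tilde y)=(1-\theta^\top y)\ell_0(\tilde y)+\sum_iy_i\ell_i(\tilde y).$$

Setting $\tilde y=y$ shows that $\bar\Phi(Z)\le\nu_R$. Tuy's condition implies the same inequality for $\Psi$, because $2\Psi(y,\tilde y)\le\Phi(y)+\Phi(\tilde y)$.

Including the final region, a run with $m$ cuts therefore gives a cover by at most $2m+1$ polytopes with DNN bound at most $\nu_R$. Apply Theorem 2. ∎

## 7 Conclusion

Over Gaussian polytopes, and for matrices satisfying Assumption 2, the DNN relaxation loses exactness at $\|Q\|=1/k$ up to a polylogarithmic factor. For $\mu\to\infty$ and tolerances $\varepsilon/k^2\le\delta\le\varepsilon\min(\varepsilon,1)^2$, with high probability,

$$c\mu\le\log\mathcal N(\delta)\le C\mu\log^5k.$$

In this model, dense random data alone do not keep the number of cuts small as the dimension grows.

The results have three limits. The constants are not optimized and give no prediction at the dimensions tested in [17]. Theorem 3 proves that a small cover exists, but does not bound the running time of a particular algorithm. Theorem 2 does not cover branching on KKT conditions or relaxations strengthened by further inequalities in the matrix variable.
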